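\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Profile-by-Profile Waiting Times for Random Caching in Small Cell Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Small base stations (SBSs) placed according to a Poisson point process fill their caches at random, and a base station chooses the caching probabilities after observing user requests for a time $\tau$. Earlier bounds on the time needed to come within $\epsilon$ of the optimal offloading loss are worst-case bounds over a class of popularity profiles. For stationary, independent Poisson requests, we determine this time for each profile $\cP$ separately, up to an additive term and a slack $\eta$ in the accuracy. An explicit convex program defines a number of requests $n_\cP(\epsilon)$. A two-stage rule that does not know $\cP$ succeeds after $n_\cP(\epsilon-\eta)+2n_0$ expected requests. No rule succeeds with fewer than $n_\cP(\epsilon+\eta)-n_0$, even if it knows $\cP$ up to a relabeling of the files. The term $n_0$ does not depend on the library size. Up to logarithms it equals $\sqrt K\eta^{-5/4}$, where $K$ is the larger of one and the mean number of cache slots in range of a user, whereas the leading term can be of order $K\epsilon^{-3/2}$. When the cell contains enough users on average, we also bound, without these logarithms, the extra time caused by not knowing the sorted profile. That bound has the optimal order for small $\eta$, provided the library has at least $4K$ files and a user has at least one SBS in range on average.
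\end{abstract}

\section{Introduction}\label{sec:intro}
A small cell network relieves its backhaul by keeping popular files at the SBSs. Popularity has to be learned from requests, and a single cell produces requests slowly. The time for which the base station (BS) must listen before it can fill the caches well is therefore a basic design quantity.

Bharath and Nagananda \cite{BN} analyzed this waiting time for random caching in a Poisson network. Their main result \cite[Theorem 2]{BN} concerns the \emph{plug-in rule}, which optimizes the caches for the empirical request frequencies. For $N$ files, accuracy $\epsilon$ and confidence $1-\delta$, it requires more than $\log(2N/\delta)$ users in the cell on average, and its waiting time grows as $N^2\epsilon^{-2}\log(N/\delta)$. In \cite{BNP}, the dependence on $N$ was removed for parametric families of profiles, and in \cite{BNGP} the profile was allowed to vary with time. For linear caching utilities, worst-case regret bounds that grow as the square root of the horizon were obtained in \cite{PDVI,BBS}; they correspond to $\epsilon^{-2}$ requests. In \cite{Leconte}, a threshold on the request counts was shown to be asymptotically optimal for a single cache when the popularities are drawn from a known power law.

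Guarantees for individual distributions have a long history in statistics, beginning with Robbins \cite{Robbins}. In \cite{OS,VV}, distribution estimators were compared with an oracle that knows the distribution up to relabeling. In \cite{HNSW}, the optimal Kullback--Leibler regret against this oracle was attained up to logarithmic factors. The gap between this oracle and rules that treat each count separately was studied in \cite{GR,HNSW}. These results concern estimation losses, and do not give the waiting time for the offloading loss under a storage constraint.

\subsection{Main contributions of this paper}
A worst-case bound, even a sharp one, does not say how long the BS must wait under the profile that it actually faces. We answer this question in the model of \cite{BN}, with no assumption on the shape of the profile.
\begin{enumerate}[1)]
\item For every $\cP$, the optimal waiting time is $n_\cP(\epsilon)/(k\lambda_r)$, up to a slack $\eta$ in the accuracy and about $\sqrt K\eta^{-5/4}$ requests. Here $k$ is the $\delta$-quantile of the number of users, and $\lambda_r$ is the request rate of a user. One rule attains this for all profiles, and the leading constant is one in both directions (Theorem \ref{thm:main}).
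\item At fixed confidence, and with enough users, not knowing the sorted profile costs $O(\min\{N/\eta,\ \eta^{-3/2},\ \sqrt K\eta^{-5/4}\})$ additional requests. This order is optimal when $\eta$ is at most a small multiple of $K^{-2}$, $N\geq4K$, and at least one SBS is in range on average (Theorem \ref{thm:overhead}).
\item The plug-in rule does not have these properties. On some instances it is slower than our rule by a factor of order at least $\sqrt K\epsilon^{-1/4}$ (Proposition \ref{prop:range}).
\end{enumerate}

Several ingredients are borrowed. The benchmark is that of \cite{OS,VV}. The program defining $n_\cP$ is a caching version of the separable oracle of \cite{Robbins,GR}, and is related to the limit in \cite{Leconte}. Splitting Poisson counts and fitting one part by a monotone function of the other appears in \cite{IS}; see also \cite{BGR,JPTW}. The exchange argument in Lemma \ref{lem:rank} is classical in ranking theory \cite{Eaton,HPS}. Lemma \ref{lem:cal} combines the usual rate of isotonic regression \cite{Zhang} with the storage constraint. The use of well separated popularity levels in the lower bound follows \cite{OS}. To our knowledge, the two-sided formula for the waiting time and the exponent $5/4$ are new.

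Section \ref{sec:model} fixes the model, Section \ref{sec:learning} contains the rule and the results, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{System Model and Communications Protocol}\label{sec:model}
Users and SBSs form independent Poisson point processes in the plane, with densities $\lambda_u$ and $\lambda_s$. The library has $N$ files of $B$ bits, with popularity profile $\cP=(p_1,\dots,p_N)$. A \emph{strategy} is a probability vector $\Pi=(\pi_1,\dots,\pi_N)$. Every SBS independently stores $M$ files drawn i.i.d.\ from $\Pi$. A request is served locally if an SBS within distance $\gamma$ holds the file. Otherwise the BS serves it at rate $R_0$.

We measure losses and accuracies in units of $B/R_0$. Put $\mu\triangleq\lambda_s\pi\gamma^2$ and $K\triangleq\max\{1,\mu M\}$. The number of SBSs in range that hold file $i$ is Poisson with mean $\mu[1-(1-\pi_i)^M]$. The offloading loss is therefore
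\begin{equation}\label{eq:loss}
\cT(\Pi,\cP)=\sum_{i=1}^N p_i\,g(\pi_i),\qquad g(x)\triangleq\exp\{-\mu[1-(1-x)^M]\}.
\end{equation}
This is the expression derived in \cite[Appendix A]{BN} and stated in \cite[Theorem 1]{BNP}; the exponent displayed in \cite[Theorem 1]{BN} is misprinted. Let $\cT^*\triangleq\min_\Pi\cT(\Pi,\cP)$. We call $\cT(\Pi,\cP)-\cT^*$ the \emph{excess loss} of $\Pi$.

The hit probability of file $i$ is $u_i=1-g(\pi_i)\in[0,\bar u]$, where $\bar u\triangleq1-e^{-\mu}$. Let $\phi:[0,\bar u]\to[0,1]$ be the inverse of $1-g$, so that $\pi_i=\phi(u_i)$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\begin{lem}\label{lem:g}
The function $g$ is convex, $\phi$ is strictly convex, and the following hold.
\begin{enumerate}[(i)]
\item If $\Pi^\circ$ minimizes $\cT(\cdot,\cP)$ over a convex set of strategies, then every $\Pi$ in that set satisfies
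\[
\cT(\Pi,\cP)-\cT(\Pi^\circ,\cP)\geq\tfrac12\textstyle\sum_i p_i\,(g(\pi_i)-g(\pi_i^\circ))^2 .
\]
\item $u\leq K\phi(u)$. In particular, $\sum_iu_i\leq K$ for every strategy.
\item For $\lambda\geq0$ and $0\leq a<b$, the set $\{s\in[0,\bar u):\lambda\phi'(s)\in[a,b]\}$ has length at most $1-a/b$.
\end{enumerate}
\end{lem}
\emph{Proof:} Given in Appendix \ref{app:g}. $\blacksquare$

\section{Learning Complexity}\label{sec:learning}
\begin{defn}[Request model]
The BS hears the $n_R$ users within distance $R$, where $n_R$ is Poisson with mean $\nu\triangleq\lambda_u\pi R^2$. Their request times form independent Poisson processes of rate $\lambda_r$, and the requested files are i.i.d.\ with law $\cP$.
\end{defn}
Given $n_R$, the request counts in $[0,\tau]$ are thus independent variables $X_i\sim\mathrm{Poi}(np_i)$ with $n=n_R\lambda_r\tau$.

A \emph{rule} with waiting time $\tau$ is a possibly randomized map from the observations in $[0,\tau]$ to a strategy. For one fixed profile, a rule could output the optimal strategy without listening. We exclude this by withholding the names of the files.

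\begin{defn}[Optimal waiting time]
A rule is \emph{$(\epsilon,\delta)$-accurate for $\cP$} if, under every relabeling of $\cP$, its excess loss is at most $\epsilon$ with probability at least $1-\delta$. The infimum of the waiting times of such rules is denoted $\tau^\circ(\cP,\epsilon,\delta)$.
\end{defn}
The rule in this definition may be designed for the sorted values of $\cP$. Any waiting time that suffices for all profiles, for any rule, is an upper bound on $\tau^\circ(\cP,\epsilon,\delta)$.

We analyze the following \emph{rank-and-calibrate} (RC) rule, with waiting time $\tau=\tau_1+\tau_2$.
\begin{enumerate}[(1)]
\item Rank the files by decreasing count in $[0,\tau_1]$, breaking ties uniformly at random. Call a strategy \emph{ordered} if it is nonincreasing along this ranking.
\item Let $X_i'$ be the counts in $(\tau_1,\tau]$. Output an ordered strategy that minimizes $\sum_iX_i'g(\pi_i)$.
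\end{enumerate}
The second step is a convex program, and neither step uses $\cP$.

\subsection{The waiting time of a given profile}
For $n>0$ and $x=0,1,2,\dots$, let
\[
a_x\triangleq\sum_i e^{-np_i}\frac{(np_i)^x}{x!},\qquad b_x\triangleq\sum_i p_i\,e^{-np_i}\frac{(np_i)^x}{x!}.
\]
These are the expected number and the expected total popularity of the files that are requested $x$ times. Define
\begin{equation}\label{eq:program}
\cE_\cP(n)\triangleq\min\Big\{\sum_x b_x\,g(\varpi_x):\ \varpi_x\in[0,1],\ \sum_xa_x\varpi_x\leq1\Big\}-\cT^*,
\end{equation}
and let $n_\cP(\epsilon)\triangleq\inf\{n>0:\cE_\cP(n)\leq\epsilon\}$. In \eqref{eq:program}, a file with count $x$ receives caching probability $\varpi_x$, and the storage constraint is imposed only on average.

\begin{thm}\label{thm:main}
Let $0<\eta<\min\{\epsilon,1\}$, $\delta\in(0,1)$ and $\beta\in(0,\frac12]$, and let $k\geq0$ be an integer. Put
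\[
n_0\triangleq C_0\sqrt K\,\eta^{-5/4}\log^4\frac{K}{\eta\beta},
\]
where $C_0$ is a sufficiently large absolute constant. The following hold for all $N$, $M$, $\mu$ and every profile $\cP$.
\begin{enumerate}[(a)]
\item Suppose $k\geq1$ and $\Pr\{n_R<k\}+\beta\leq\delta$. Then RC with $\tau_2=n_0/(k\lambda_r)$ is $(\epsilon,\delta)$-accurate for $\cP$ whenever
\begin{equation}\label{eq:upper}
\tau\geq\frac{n_\cP(\epsilon-\eta)+2n_0}{k\lambda_r}.
\end{equation}
\item Suppose $\Pr\{n_R\leq k\}-\beta>\delta$. Then no rule with waiting time $\tau$ is $(\epsilon,\delta)$-accurate for $\cP$ if
\begin{equation}\label{eq:lower}
k\lambda_r\tau<n_\cP(\epsilon+\eta)-n_0 .
\end{equation}
\end{enumerate}
\end{thm}
\emph{Proof:} Given in Appendix \ref{app:main}. $\blacksquare$

We draw three consequences.
\begin{enumerate}[(1)]
\item Unless $\delta$ is a value of the distribution function of $n_R$, both parts apply with the same $k$, the $\delta$-quantile of $n_R$, and with a $\beta$ that depends only on $\nu$ and $\delta$.
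\item Fix such $\nu$ and $\delta$ with $k\geq1$. Take any sequence of instances with $\epsilon\leq1$ along which $n_\cP(\epsilon)/[\sqrt K\epsilon^{-5/4}\log^4(2K/\epsilon)]\to\infty$. We can then choose $\eta=o(\epsilon)$ with $n_0=o(n_\cP(\epsilon))$. RC reaches accuracy $\epsilon+\eta$ in time $(1+o(1))\,n_\cP(\epsilon)/(k\lambda_r)$, and every rule needs time $(1-o(1))\,n_\cP(\epsilon)/(k\lambda_r)$ to reach accuracy $\epsilon-\eta$.
\item Part (a) applies with $k=1$ as soon as $\lambda_u>\frac1{\pi R^2}\log\frac1\delta$. The density threshold in \cite{BN} is $\frac1{\pi R^2}\log\frac{2N}\delta$.
\end{enumerate}

The next proposition gives the range of the leading term, and shows that the plug-in rule cannot replace RC.

\begin{prop}\label{prop:range}
Let $0<\epsilon\leq1$.
\begin{enumerate}[(a)]
\item Every profile satisfies $n_\cP(\epsilon)\leq C\min\{N/\epsilon,\ K\epsilon^{-3/2}\}$.
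\item If $\mu\geq1$, $N\geq4K$ and $\epsilon\leq c$, then some profile satisfies $\nu\lambda_r\,\tau^\circ(\cP,\epsilon,\frac13)\geq c\min\{N/\epsilon,\ K\epsilon^{-3/2}\}$.
\item Let $\mu\geq1$ and $2K\leq N\leq cK/\sqrt\epsilon$, and let $\cP$ be uniform, so that $\tau^\circ=0$. If $\nu\lambda_r\tau\leq cN/\epsilon$, then with probability at least $\frac12$ the plug-in rule either receives no request or has excess loss above $\epsilon$.
\end{enumerate}
\end{prop}
\emph{Proof:} Given in Appendix \ref{app:range}. $\blacksquare$

\subsection{The cost of not knowing the sorted profile}
The logarithms in $n_0$ disappear when RC is compared directly with $\tau^\circ$. Let
\[
d(\eta)\triangleq\min\{N,\ \eta^{-1/2},\ \sqrt K\,\eta^{-1/4}\}.
\]

\begin{thm}\label{thm:overhead}
\begin{enumerate}[(a)]
\item Let $\eta\in(0,1]$, $\beta\in(0,\frac12]$ and $\nu\geq8\log(2/\beta)$. For all $\cP$, $\epsilon$ and $\delta$, RC is $(\epsilon+\eta,\delta+\beta)$-accurate for $\cP$ provided $\tau_1>\tau^\circ(\cP,\epsilon,\delta)$ and
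\begin{equation}\label{eq:tau2}
\tau_2\geq C\,\frac{d(\eta)+\log(1/\beta)}{\eta\,\nu\lambda_r}.
\end{equation}
\item For every $A\geq2$ there is $c_A>0$ with the following property. Suppose $\mu\geq1$, $N\geq4K$, $0<\eta\leq c_AK^{-2}$ and $\nu\geq8\log(3A)$. Then there are a time $\tau\geq c_A\,d(\eta)/(\eta\nu\lambda_r)$ and a finite family of profiles such that
\begin{itemize}
\item every member satisfies $\tau^\circ(\cP,\eta/A,1/A)\leq\tau/A$;
\item every rule with waiting time at most $\tau$ has, on some member, excess loss above $\eta$ with probability greater than $\frac13$.
\end{itemize}
\end{enumerate}
\end{thm}
\emph{Proof:} Given in Appendix \ref{app:overhead}. $\blacksquare$

In the range of part (b), and at fixed confidence, the additional number of requests is therefore of exact order $\min\{N/\eta,\sqrt K\eta^{-5/4}\}$. Since $A$ is arbitrary, this term cannot be avoided by allowing a constant multiple of $\tau^\circ$.

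\subsection{Transfer learning of the ranking}
The ranking may also be computed from source domain samples that are independent of the requests. The first stage of RC is then skipped.

\begin{cor}
Fix any ranking, and let $\cP'$ be any profile that is nonincreasing along it. Let $\eta$, $\beta$, $\nu$ and $\tau_2$ be as in Theorem \ref{thm:overhead}(a). With probability at least $1-\beta$, the second stage of RC has excess loss at most $\|\cP-\cP'\|_1+\eta$.
\end{cor}
\emph{Proof:} By rearrangement, $\cP'$ has an ordered optimal strategy $\Pi'$. If $\Pi^*$ is optimal for $\cP$, the excess loss of $\Pi'$ is at most $\sum_i(p_i-p_i')(g(\pi_i')-g(\pi_i^*))\leq\|\cP-\cP'\|_1$. Now apply Lemma \ref{lem:cal} on the event $n_R\geq\nu/2$, which fails with probability at most $e^{-\nu/8}\leq\beta/2$. $\blacksquare$

A source that orders the files correctly thus leaves only the time \eqref{eq:tau2}, however far its distribution is from $\cP$.

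\section{Concluding Remarks}\label{sec:conclusion}
The waiting time of random caching has two parts. The first is spent on ranking the files. It depends on the profile through \eqref{eq:program}, and knowledge of the sorted profile does not remove it. The second is spent on fitting caching probabilities to the ranking, and is bounded independently of the profile and of the library size.

Two questions are not settled here.
\begin{enumerate}[(1)]
\item Theorem \ref{thm:main} says when RC becomes accurate, but gives no test by which the BS can recognize that moment. Proposition \ref{prop:range}(a) only provides a time that is safe for all profiles.
\item The optimality of \eqref{eq:tau2} is not proved outside the range of Theorem \ref{thm:overhead}(b), and we do not know whether the logarithms in $n_0$ are needed.
\end{enumerate}

\appendices

\section{Proof of Lemma \ref{lem:g}}\label{app:g}
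The function $\log g$ is convex, and hence so is $g$. Log-convexity gives $g'(y)(x-y)\leq g(y)\log(g(x)/g(y))$. Since $g\leq1$, it follows that
\[
g(x)-g(y)-g'(y)(x-y)\geq\int_{g(y)}^{g(x)}\frac{z-g(y)}{z}\,dz\geq\tfrac12(g(x)-g(y))^2 .
\]
Together with the optimality condition $\sum_ip_ig'(\pi_i^\circ)(\pi_i-\pi_i^\circ)\geq0$, this proves (i).

Next, $(1-s)\phi'(s)=1/[\mu M(1-\phi(s))^{M-1}]$ is nondecreasing and at least $1/K$. This gives (ii) and the strict convexity of $\phi$. If $\lambda>0$ and $s<s'$ both lie in the set in (iii), then
\[
\frac ab\leq\frac{\phi'(s)}{\phi'(s')}\leq\frac{1-s'}{1-s}\leq1-(s'-s).
\]
If $\lambda=0$, the set is empty unless $a=0$, in which case the bound is trivial. $\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $W$ be a Poisson variable, or a sum of independent $[0,1]$-valued variables, with mean $\theta$. The Chernoff exponent $x\log(x/\theta)-x+\theta$ is at least $(\sqrt x-\sqrt\theta)^2$. Hence, for $r\geq0$,
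\begin{equation}\label{eq:chernoff}
\Pr\{\sqrt W\geq\sqrt\theta+r\}\leq e^{-r^2},\qquad\Pr\{\sqrt W\leq\sqrt\theta-r\}\leq e^{-r^2}.
\end{equation}

Rank the files by independent counts $X_i\sim\mathrm{Poi}(np_i)$, with random tie-breaking. Let $\Gamma_n$ be the smallest excess loss of an ordered strategy. Its law is the same under every relabeling of $\cP$. The three lemmas below show that no rule does better than $\Gamma_n$, that RC nearly attains $\Gamma_n$, and that $\Gamma_n$ is close to $\cE_\cP(n)$.

\subsection{No rule does better than the ranking}
\begin{lem}\label{lem:rank}
Condition on $n_R$, and let $n\geq n_R\lambda_r\tau$. For any rule with waiting time $\tau$, the probability of an excess loss at most $\epsilon$, averaged over the relabelings of $\cP$, is at most $\Pr\{\Gamma_n\leq\epsilon\}$.
\end{lem}
\emph{Proof:} Let the true profile $\cQ$ be a uniformly random relabeling of $\cP$. Supply further Poisson requests, which the rule ignores, so that the total counts $X_i$ have means $nq_i$. Given the observations and all auxiliary randomness, the posterior of $\cQ$ is proportional to $w(\cQ)=\prod_iq_i^{X_i}$. Let $J(\Pi,\cQ)=\one\{\cT(\Pi,\cQ)\leq\cT^*+\epsilon\}$.

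Suppose that $i$ is ranked above $j$, so that $X_i\geq X_j$, but the output has $\pi_i<\pi_j$. Let a prime denote the exchange of coordinates $i$ and $j$. Then
\[
\sum_\cQ w(\cQ)\,[J(\Pi',\cQ)-J(\Pi,\cQ)]=\sum_{\cQ:\,q_i>q_j}[w(\cQ)-w(\cQ')]\,[J(\Pi',\cQ)-J(\Pi,\cQ)].
\]
Both factors on the right are nonnegative. The exchange therefore does not lower the posterior probability of success. Finitely many exchanges make the output ordered, and an ordered output can succeed only if $\Gamma_n\leq\epsilon$. $\blacksquare$

\subsection{Calibration along a fixed ranking}
\begin{lem}\label{lem:cal}
Fix any ranking, $\eta\in(0,1]$ and $\beta\in(0,\frac12]$. Let $X_i'\sim\mathrm{Poi}(mp_i)$ be independent, with $m\geq C[d(\eta)+\log(1/\beta)]/\eta$. With probability at least $1-\beta$, the second stage of RC outputs a strategy whose loss is within $\eta$ of that of the best ordered strategy.
\end{lem}
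\emph{Proof:} Number the files along the ranking; $\cP$ itself need not be monotone. Let $\Pi^\circ$ be the best ordered strategy, with hit probabilities $u^\circ$. Let $\mathcal H$ be the set of vectors $\Delta=u-u^\circ$ arising from ordered strategies of loss at most $\cT(\Pi^\circ,\cP)+\eta$. These satisfy $|\Delta_i|\leq1$, and $\sum_ip_i\Delta_i^2\leq2\eta$ by Lemma \ref{lem:g}(i). Put
\[
Z=\sup_{\Delta\in\mathcal H}\Big|\sum_i(X_i'-mp_i)\Delta_i\Big|.
\]
Suppose the output has loss above $\cT(\Pi^\circ,\cP)+\eta$. Some strategy on the segment from $\Pi^\circ$ to the output then has $\sum_ip_i\Delta_i=-\eta$. By convexity of $g$, it also has $\sum_iX_i'\Delta_i\geq0$. Failure thus implies $Z\geq m\eta$.

To bound $\E Z$, fix an integer $0\leq S\leq N$. By the Cauchy--Schwarz inequality, the indices $i\leq S$ contribute at most $\sqrt{2\eta Sm}$ in expectation. For $i>S$, monotonicity and Lemma \ref{lem:g}(ii) give $u_i,u_i^\circ\leq V\triangleq\min\{1,K/(S+1)\}$. We set $V=0$ if $S=N$. For these indices,
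\[
\Delta_i=\int_0^V\big(\one\{u_i>s\}-\one\{u_i^\circ>s\}\big)\,ds .
\]
For fixed $s$, the integrand is $\pm\one\{i\in I_s\}$. The interval $I_s$ extends to the left or to the right of a point that depends only on $s$ and $u^\circ$. Along each of these two nested families, $\sum_{i\in I}(X_i'-mp_i)$ is a centered unit-rate Poisson process $W$ read at the time $m\sum_{i\in I}p_i$.

For $0<\kappa\leq1$, the processes $\exp\{\pm\kappa W(r)-\kappa^2r\}$ are supermartingales. The maximal inequality gives $\E\sup_r(|W(r)|-\kappa r)\leq2/\kappa$. Hence there are variables $D_s$, not depending on $\Delta$, with $\E D_s\leq4/\kappa$ and
\[
\Big|\sum_{i\in I_s}(X_i'-mp_i)\Big|\leq\kappa m\sum_{i\in I_s}p_i+D_s .
\]
Moreover, $\int_0^V\sum_{i\in I_s}p_i\,ds=\sum_{i>S}p_i|\Delta_i|\leq\sqrt{2\eta}$. Taking $\kappa=\sqrt\eta/16$, we obtain
\[
\E Z\leq\sqrt{2\eta Sm}+\frac{m\eta}{10}+\frac{64V}{\sqrt\eta}.
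\]
This is at most $m\eta/4$ once $m\eta\geq C(S+V/\sqrt\eta)$. One of the choices $S=N$, $S=0$ and $S=\min\{N,\lfloor\sqrt K\eta^{-1/4}\rfloor\}$ gives $S+V/\sqrt\eta\leq2d(\eta)$.

Finally, we use the Poisson form of Talagrand's inequality \cite[Corollary 2]{RB}. It states that if $Z$ is the supremum of the absolute values of centered Poisson integrals, each with integrand bounded by one and variance at most $v$, then $\Pr\{Z\geq2\E Z+C(\sqrt{vx}+x)\}\leq e^{-x}$ for all $x>0$. With $v=2\eta m$ and $x=\log(1/\beta)$, this gives $\Pr\{Z\geq m\eta\}\leq\beta$. $\blacksquare$

\subsection{The loss of the ranking is nearly deterministic}
\begin{lem}\label{lem:conc}
For $n\geq2$ and $\beta\in(0,\frac12]$, with probability at least $1-\beta$,
\[
|\Gamma_n-\cE_\cP(n)|\leq CK^{2/5}n^{-4/5}\log^3(n/\beta).
\]
\end{lem}
\emph{Proof:} The left side is at most one, so we may assume $K\leq n^2$. Put $r_i=\sqrt{np_i}$ and $Y_i=\sqrt{X_i+U_i}$, where the $U_i$ are independent and uniform on $[0,1)$. The ranking is the decreasing order of the $Y_i$. Let $\ell=C_1\sqrt{\log(n/\beta)}$, with $C_1$ a large absolute constant.

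\emph{Step 1: a common dual form.} A \emph{model} $F$ specifies laws of real variables $\xi_1,\dots,\xi_N$ that are either all atomless or all point masses. For $y\in[-\infty,\infty]$, write
\[
F_i(y)=\Pr\{\xi_i\geq y\},\qquad N_F(y)=\sum_iF_i(y),\qquad Z_F(t,y)=\sum_i(p_i-t)F_i(y).
\]
Let $H(F)$ be the maximum of $\sum_ip_i\E u(\xi_i)$ over nondecreasing $u:\mathbb R\to[0,\bar u]$ with $\sum_i\E\phi(u(\xi_i))\leq1$. It is attained, by Helly's selection theorem. The problem is convex and $u=0$ is strictly feasible. There is therefore a multiplier $\lambda\geq0$ such that
\begin{equation}\label{eq:dual}
H(F)=\lambda+\max_u\sum_i\E[p_iu(\xi_i)-\lambda\phi(u(\xi_i))],
\end{equation}
where $u$ ranges over all nondecreasing functions into $[0,\bar u]$, and the constrained optimum attains this maximum. With any other $\lambda\geq0$, the right side is an upper bound on $H(F)$. Taking $u=0$ in \eqref{eq:dual} shows that the multiplier is at most one.

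Nondecreasing functions $u$ correspond to nondecreasing families of thresholds $y_s$, through $\{u(\xi_i)>s\}=\{\xi_i\geq y_s\}$ up to null sets. With $t_s\triangleq\lambda\phi'(s)$, the sum in \eqref{eq:dual} equals $\int_0^{\bar u}Z_F(t_s,y_s)\,ds$. For $y'<y$, the difference $Z_F(t,y)-Z_F(t,y')$ is nondecreasing in $t$. The largest maximizer of $Z_F(t,\cdot)$ is therefore nondecreasing in $t$, and the integral can be maximized pointwise:
\begin{equation}\label{eq:layer}
H(F)=\lambda+\int_0^{\bar u}\max_yZ_F(t_s,y)\,ds .
\end{equation}
The thresholds of the constrained optimum attain this maximum for almost every $s$. By Lemma \ref{lem:g}(ii) and Markov's inequality, they also satisfy
\begin{equation}\label{eq:count}
N_F(y_s)\leq K/s .
\end{equation}

Let $\hat F$ consist of the point masses at the realized $Y_i$, and let $\bar F$ consist of the laws of the $Y_i$. Unused storage can be spread evenly over the files, so $H(\hat F)=1-\cT^*-\Gamma_n$. We also have $H(\bar F)=1-\cT^*-\cE_\cP(n)$. In one direction, averaging $u$ over $U_i$ preserves the objective and does not increase the storage used, so it gives a feasible point of \eqref{eq:program}. In the other, the optimal hit probabilities in \eqref{eq:program} uniquely maximize $(b_x/a_x)u-\lambda'\phi(u)$ for a multiplier $\lambda'\geq0$. They are nondecreasing in $x$, because $b_x/a_x$ is nondecreasing by the Cauchy--Schwarz inequality.

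\emph{Step 2: truncation.} For $X\sim\mathrm{Poi}(\theta)$ and $x\geq1$, we have $\Pr\{X\geq x\}\leq\E[X\one\{X\geq x\}]=\theta\Pr\{X\geq x-1\}$. Also, $Y_i<r_i-\ell$ is possible only if $np_i\geq1$. Hence \eqref{eq:chernoff} gives $\Pr\{|Y_i-r_i|>\ell\}\leq2np_ie^{-(\ell-2)^2}$. These probabilities sum to at most $\beta/(2n)$.

From now on, condition on $|Y_i-r_i|\leq\ell$ for all $i$. The $Y_i$ remain independent. Let $F'$ consist of their conditional laws. Each integrand in \eqref{eq:dual} lies in $[-1,1]$. Using the multiplier of each of $\bar F$ and $F'$ to bound the value of the other, we get $|H(\bar F)-H(F')|\leq1/n$.

\emph{Step 3: a uniform deviation bound.} For an integer $j\geq0$, let
\[
\cB_j=\{i:|r_i-j|\leq4\ell\},\qquad J_j=\big[(j-4\ell)_+^2/n,\ (j+4\ell)^2/n\big].
\]
The length of $J_j$ is at most $16\ell(j+4\ell)/n$. For $i\in\cB_j$, write $p_i=\min J_j+|J_j|\,\omega_{ij}$ with $\omega_{ij}\in[0,1]$.

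Consider the weight vectors $\omega$ with entries $1$, or $\one\{i\in\cB_j\}$, or $\omega_{ij}\one\{i\in\cB_j\}$. There are $O(\sqrt n+\ell)$ nonzero ones. For each, put $\hat W=\sum_i\omega_i\hat F_i$ and $W'=\sum_i\omega_iF_i'$. We claim that, with probability at least $1-\beta/2$, all of them satisfy
\begin{equation}\label{eq:unif}
\Big|\sqrt{\hat W(y)}-\sqrt{W'(y)}\Big|\leq\ell\qquad\text{whenever }\min\{\hat W(y),W'(y)\}\leq n^3 .
\end{equation}
The function $W'$ is continuous and monotone. Form a grid consisting of $\pm\infty$ and one point for each integer value of $W'$ up to $\lceil(n^{3/2}+\ell)^2\rceil$. By \eqref{eq:chernoff} and a union bound, with the stated probability the deviation is at most $\ell-1$ at all grid points. Monotonicity extends this, with deviation $\ell$, between grid points whose values of $W'$ differ by at most one. At any remaining $y$, both $\hat W$ and $W'$ exceed $n^3$. This proves the claim. The rest of the proof is deterministic.

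\emph{Step 4: comparison at one level.} Let $(F,G)$ be either $(\hat F,F')$ or $(F',\hat F)$. Let $y_s$ be the optimal thresholds for $F$, and let $\lambda$ be the multiplier for $G$. Put $t_s=\lambda\phi'(s)$ and $\rho_s=\sqrt{nt_s}$. Let $\tilde y_s$ be the projection of $y_s$ onto $[\rho_s-2\ell,\rho_s+2\ell]$. It is nondecreasing in $s$.

In both models $|\xi_i-r_i|\leq\ell$. Mass at or above $\rho_s+2\ell$ thus belongs to files with $p_i>t_s$, and mass below $\rho_s-2\ell$ belongs to files with $p_i<t_s$. It follows that $Z_F(t_s,y_s)\leq Z_F(t_s,\tilde y_s)$. We have $H(F)\leq\lambda+\int Z_F(t_s,y_s)\,ds$ by feasibility. Using \eqref{eq:layer} for $G$, together with $Z_F\leq1$ and $\max_yZ_G\geq0$ for $s<2/n$, we get
\begin{equation}\label{eq:diff}
H(F)-H(G)\leq\frac2n+\int_{[2/n,\bar u)}e_s\,ds,\qquad e_s\triangleq|Z_F(t_s,\tilde y_s)-Z_G(t_s,\tilde y_s)|.
\end{equation}

For almost every $s$, one of $N_F(\tilde y_s)$ and $N_G(\tilde y_s)$ is at most $K/s$. If $\tilde y_s\geq y_s$, this follows from \eqref{eq:count} for $F$. Otherwise $\tilde y_s=\rho_s+2\ell$. Every maximizer of $Z_G(t_s,\cdot)$ then retains all the mass at or above $\tilde y_s$, and the assertion follows from \eqref{eq:count} for $G$.

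For $s>1/n$ we have $K/s\leq n^3$, so \eqref{eq:unif} applies at $\tilde y_s$ to all the weight vectors. Let $z_i(s)=F_i(\tilde y_s)+G_i(\tilde y_s)\in[0,2]$, which is nonincreasing in $s$. The all-one weight vector gives
\begin{equation}\label{eq:zsum}
\sum_iz_i(s)\leq5\ell^2K/s
\end{equation}
for almost every $s>1/n$, and then for every such $s$ by monotonicity.

Let $j(s)=\lfloor\rho_s\rfloor$, $w_s=|J_{j(s)}|$ and $v_s=\sum_{i\in\cB_{j(s)}}z_i(s)$. A file outside $\cB_{j(s)}$ has $|r_i-\rho_s|>3\ell$, so $F_i(\tilde y_s)=G_i(\tilde y_s)$. For a file inside, $p_i-t_s=w_s(\omega_{i,j(s)}-\omega_0)$, where $\omega_0\in[0,1]$ does not depend on $i$. Applying \eqref{eq:unif} to the two weight vectors of $\cB_{j(s)}$, and also using the trivial bound, we find for almost every $s$ that
\begin{equation}\label{eq:es}
e_s\leq w_s\min\{v_s,\ 3\ell\sqrt{v_s}\}.
\end{equation}

\emph{Step 5: integration over the levels.} If $i\in\cB_{j(s)}$, then $|\rho_s-r_i|\leq5\ell$ and $w_s\leq C\ell(r_i+\ell)/n$. By Lemma \ref{lem:g}(iii), the set of such $s$ has length at most
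\[
1-\frac{(r_i-5\ell)_+^2}{(r_i+5\ell)^2}\leq\frac{20\ell}{r_i+5\ell}.
\]
Fix $\alpha\in[2/n,\bar u)$ and let $I=[\alpha,2\alpha)\cap[0,\bar u)$. We integrate file by file, using $z_i(s)\leq z_i(\alpha)$ and \eqref{eq:zsum}. Since $\sum_ir_i^2=n$, we also have $\sum_ir_iz_i\leq(2n\sum_iz_i)^{1/2}$. Therefore
\begin{align*}
\int_Iw_sv_s\,ds&\leq\frac{C\ell^2}{n}\sum_iz_i(\alpha)\leq\frac{C\ell^4K}{n\alpha},\\
\int_Iw_s^2v_s\,ds&\leq\frac{C\ell^3}{n^2}\sum_i(r_i+\ell)z_i(\alpha)\leq\frac{C\ell^6}{n^2}\Big(\sqrt{\frac{nK}{\alpha}}+\frac K\alpha\Big).
\end{align*}
By \eqref{eq:es} and the Cauchy--Schwarz inequality on $I$,
\[
\int_Ie_s\,ds\leq\frac{C\ell^4}{n}\Big(\min\Big\{\frac K\alpha,\ (nK\alpha)^{1/4}\Big\}+\sqrt K\Big)\leq C\ell^4K^{2/5}n^{-4/5}.
\]
The last step uses $\min\{x,y\}\leq x^{1/5}y^{4/5}$ and $K\leq n^2$. At most $\log_2n$ such intervals cover $[2/n,\bar u)$. Substituting in \eqref{eq:diff} for both choices of $(F,G)$, and adding the error of Step 2, proves the lemma. $\blacksquare$

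\subsection{Completion of the proof}
The function $\cE_\cP$ is nonincreasing. Indeed, let $\varpi$ be feasible in \eqref{eq:program} at $n$, and let $n'>n$. By Poisson thinning, $\varpi_x'=\E\,\varpi_{\mathrm{Bin}(x,n/n')}$ is feasible at $n'$. By convexity of $g$, its loss is no larger.

Choose $C_0$ so large that two conditions hold. First, for all $n\geq n_0$, the error in Lemma \ref{lem:conc} at confidence $1-\beta/2$ is at most $\eta/2$; this is possible because $4\cdot\frac45>3$. Second, every $m\geq n_0$ satisfies the hypothesis of Lemma \ref{lem:cal} for $\eta/2$ and $\beta/2$.

(a) Condition on a value $n_R\geq k$. By \eqref{eq:upper}, the first stage has mean $n\geq n_\cP(\epsilon-\eta)+n_0$, so $\cE_\cP(n)\leq\epsilon-\eta$. By Lemma \ref{lem:conc}, $\Gamma_n\leq\epsilon-\eta/2$ except with probability $\beta/2$. The second stage is independent of the first and has mean at least $n_0$. By Lemma \ref{lem:cal}, it adds at most $\eta/2$, except with probability $\beta/2$. Under every relabeling, the failure probability is thus at most $\Pr\{n_R<k\}+\beta\leq\delta$.

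(b) Put $n=k\lambda_r\tau+n_0$. By \eqref{eq:lower}, $\cE_\cP(n)>\epsilon+\eta$, so $\Pr\{\Gamma_n\leq\epsilon\}\leq\beta$ by Lemma \ref{lem:conc}. Apply Lemma \ref{lem:rank} for each value $n_R\leq k$. The failure probability of any rule, averaged over the relabelings, is at least $(1-\beta)\Pr\{n_R\leq k\}>\delta$. $\blacksquare$

\section{Proof of Theorem \ref{thm:overhead}}\label{app:overhead}
\subsection{Upper bound}
Some rule with waiting time at most $\tau_1$ is $(\epsilon,\delta)$-accurate for $\cP$. Averaging Lemma \ref{lem:rank} over $n_R$ shows that, with probability at least $1-\delta$, the ranking of RC admits an ordered strategy with excess loss at most $\epsilon$. Also, $\Pr\{n_R<\nu/2\}\leq e^{-\nu/8}\leq\beta/2$. Given a value $n_R\geq\nu/2$ and the ranking, \eqref{eq:tau2} allows us to apply Lemma \ref{lem:cal} with $\eta$ and $\beta/2$. A union bound proves (a).

\subsection{A hard family of profiles}\label{app:family}
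Let $\mu\geq1$, so that $M\leq K=\mu M$, and put $h=-g'$. For $0\leq x\leq3/(4K)$ we have $(1-x)^{M-1}\geq\frac14$ and $g(x)\geq e^{-3/4}$. On this interval, therefore,
\begin{equation}\label{eq:h}
\frac K9\leq h\leq K,\qquad \frac K4\leq-\frac{h'}{h}=\frac{M-1}{1-x}+K(1-x)^{M-1}\leq5K .
\end{equation}
Let $S$ be even with $2K\leq S\leq N$, let $D\geq0$, and put $\zeta=200\sqrt\eta/K$. For $\sigma\in\{\pm1\}^{S/2}$ and $i\leq S$, define
\[
x_i^\sigma=\frac1S+\Big(i-\frac{S+1}{2}\Big)D\zeta+(-1)^i\sigma_{\lceil i/2\rceil}\,\zeta .
\]
These numbers sum to one. We will choose the parameters so that they all lie in $[\frac1{2S},\frac3{2S}]$. Let $\cP^\sigma$ have $p_i\propto1/h(x_i^\sigma)$ for $i\leq S$, and $p_i=0$ otherwise. By the Karush--Kuhn--Tucker (KKT) conditions, $x^\sigma$ padded with zeros is optimal for $\cP^\sigma$. By \eqref{eq:h}, $\frac1{9S}\leq p_i\leq\frac9S$ for $i\leq S$.

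\begin{lem}\label{lem:assouad}
There is an absolute $c_1>0$ such that every rule with $\nu\lambda_r\tau\leq c_1S/\eta$ has, on some $\cP^\sigma$, excess loss above $\eta$ with probability greater than $\frac13$.
\end{lem}
\emph{Proof:} We use Assouad's method \cite{Tsybakov}. From the output $\hat\Pi$, estimate $\sigma_j$ by the sign for which $g(x_{2j}^\sigma)$ is closer to $g(\hat\pi_{2j})$. The two candidate values differ by at least $2K\zeta/9$. By Lemma \ref{lem:g}(i), if at least one eighth of the $S/2$ signs are wrong, the excess loss is at least
\[
\frac S{16}\cdot\frac1{18S}\cdot\Big(\frac{K\zeta}9\Big)^2>\eta .
\]
Note that $K\zeta\leq K/(2S)\leq\frac14$. Flipping one sign multiplies two of the weights $1/h(x_i^\sigma)$ by $1+O(K\zeta)$, and the sum of all weights by $1+O(K\zeta/S)$. The two profiles thus have $\chi^2$-divergence at most $C\eta/S$. Only the requested files depend on the profile, so the two laws of the observations have Kullback--Leibler divergence at most $C\nu\lambda_r\tau\eta/S$.

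For small $c_1$, Pinsker's inequality bounds their total variation distance by $0.1$. Under a uniform $\sigma$, the expected fraction of wrong signs is then at least $0.45$. The fraction is at least $\frac18$ with probability at least $(0.45-0.125)/0.875>\frac13$. $\blacksquare$

\subsection{Lower bound}
Let $D\geq4$ be a constant depending only on $A$, to be fixed below. Let $S$ be the largest even integer not exceeding $\min\{N,(2D\zeta)^{-1/2}\}$. Then $|x_i^\sigma-1/S|\leq SD\zeta\leq1/(2S)$. For small $c_A$, the hypotheses give $S\geq2K$ and $c_1S\geq c_Ad(\eta)$. Take $\tau=c_1S/(\eta\nu\lambda_r)$. The second assertion of (b) is then Lemma \ref{lem:assouad}.

For the first assertion, fix $\sigma$ and drop it from the notation. For $i<j$,
\[
\tfrac12(j-i)D\zeta\leq x_j-x_i\leq2(j-i)D\zeta .
\]
Consider the rule that waits for time $\tau/A$ and assigns $x_S,\dots,x_1$, in this order, to the $S$ highest ranked files. Its performance is the same under every relabeling.

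We have $\Pr\{n_R<\nu/2\}\leq1/(3A)$. Condition on a value $n_R\geq\nu/2$. The counts of the files $i\leq S$ then have means $\theta_i\geq c/(A\eta)$. Since $S\leq\eta^{-1/2}$, for small $c_A$ all these counts are positive, except with probability $1/(3A)$. In that case file $i$ receives $x_{r(i)}$, where $r(i)$ is its position in the increasing ranking of the first $S$ files.

The products $p_ig'(x_i)$ are all equal, so the linear term in the Taylor expansion of the loss vanishes. By \eqref{eq:h}, $g''\leq5K^2$. The excess loss is therefore at most
\begin{equation}\label{eq:displace}
CD^2\eta\cdot\frac1S\sum_{i\leq S}(r(i)-i)^2 .
\end{equation}
For $i<j$, \eqref{eq:h} gives
\[
\sqrt{\theta_j}-\sqrt{\theta_i}\geq\tfrac12\sqrt{\theta_i}\,\log(p_j/p_i)\geq cD(j-i)/\sqrt A .
\]
By \eqref{eq:chernoff}, this pair is ranked in the wrong order with probability at most $2e^{-cD^2(j-i)^2/A}$. If $|r(i)-i|=l\geq1$, then $i$ is wrongly ordered with some $j$ such that $|j-i|\geq l$. The expectation of \eqref{eq:displace} is hence at most
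\[
CD^2\eta\sum_{l\geq1}l^2e^{-cD^2l^2/A}.
\]
Fix $D$ so that this is at most $\eta/(3A^2)$. By Markov's inequality, \eqref{eq:displace} exceeds $\eta/A$ with probability at most $1/(3A)$. The three exceptional probabilities add up to at most $1/A$, so the rule is $(\eta/A,1/A)$-accurate. $\blacksquare$

\section{Proof of Proposition \ref{prop:range}}\label{app:range}
(a) Let $\lambda$ be the multiplier of $\bar F$ in \eqref{eq:dual}, and let $t_s=\lambda\phi'(s)$. Let $u^*$ be the optimal hit probabilities for $\cP$, and put $z_i=X_i/n-p_i$. For $\theta\geq0$, insert in \eqref{eq:dual} the function that gives a file with count $X_i$ the hit probability $|\{s:t_s\leq X_i/n-\theta\}|$. Since $\sum_i\phi(u_i^*)=1$,
\[
\cE_\cP(n)\leq\sum_i\E\int_0^{\bar u}(p_i-t_s)\big(\one\{s<u_i^*\}-\one\{t_s\leq p_i+z_i-\theta\}\big)\,ds .
\]
The integrand is positive only if $t_s$ lies between $p_i$ and $p_i+z_i-\theta$. If $|z_i|\leq\theta$, positivity also requires $s<u_i^*$, and the integral is at most $2\theta u_i^*$. If $|z_i|>\theta$, the integrand is at most $2|z_i|$. By Lemma \ref{lem:g}(iii), it is then positive on a set of length at most $2|z_i|/p_i$. Thus
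\[
\cE_\cP(n)\leq2K\theta+4\sum_{i:\,p_i>0}\frac{\E[z_i^2\one\{|z_i|>\theta\}]}{p_i}.
\]
The choice $\theta=0$ gives $\cE_\cP(n)\leq4N/n$.

Now let $\theta\geq1/n$. If $np_i\geq1$, then $\E z_i^4\leq4p_i^2/n^2$. If $np_i<1$, then $|z_i|>\theta$ forces $X_i\geq2$, and $\E[X_i^4\one\{X_i\geq2\}]\leq C(np_i)^2$. In both cases the $i$th summand is at most $Cp_i/(n\theta)^2$. For $n\geq K$, the choice $\theta=K^{-1/3}n^{-2/3}$ gives $\cE_\cP(n)\leq C(K/n)^{2/3}$.

(b) Use the family of Appendix \ref{app:family} with $\eta=\epsilon$ and $D=0$. Let $S$ be the largest even integer not exceeding $\min\{N,1/(2\zeta)\}$. For small $c$ we have $S\geq2K$ and $S\geq c\min\{N,K/\sqrt\epsilon\}$. All the $\cP^\sigma$ are now relabelings of one profile, so the claim follows from Lemma \ref{lem:assouad}.

(c) By convexity, the uniform strategy is optimal. Suppose that there is at least one request and that the plug-in strategy $\hat\Pi$ has excess loss at most $\epsilon$. By Lemma \ref{lem:g}(i), at least $99\%$ of the files satisfy $|g(\hat\pi_i)-g(1/N)|\leq\sqrt{200\epsilon}$. By \eqref{eq:h}, these files satisfy $|\hat\pi_i-1/N|\leq C\sqrt\epsilon/K<1/(2N)$. There are at least two of them, so every $\hat\pi_j<1$ and the KKT multiplier is positive. The products $X_ih(\hat\pi_i)$ of these files all equal that multiplier. Using \eqref{eq:h} again, at least $98\%$ of the pairs $i\neq j$ satisfy
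\begin{equation}\label{eq:close}
X_j\geq1,\qquad|X_j-X_i|\leq C\sqrt\epsilon\,X_i .
\end{equation}
Given $n_R$, the counts are i.i.d.\ Poisson with mean $\theta=n_R\lambda_r\tau/N$. Each positive integer has probability at most $\min\{1/e,C/\sqrt\theta\}$. Given $X_i$, at most $1+2C\sqrt\epsilon X_i$ values of $X_j$ satisfy \eqref{eq:close}. A fixed pair therefore satisfies \eqref{eq:close} with probability at most $1/e+C\sqrt\epsilon\,\E\sqrt\theta$. This is at most $0.4$ when $\nu\lambda_r\tau\leq cN/\epsilon$. By Markov's inequality, the event supposed above has probability at most $0.4/0.98<\frac12$. $\blacksquare$

\end{document}
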